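# A short convergence proof for gradient descent in kernel canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Tang and Wang proposed computing kernel canonical vectors by gradient descent on a least squares problem with an $l^2$-penalty. We analyse such an iteration on a fixed sample. It starts at zero, its regularization parameters $\lambda_t$ are nonincreasing, and its steps satisfy $\eta_t(L+\lambda_t)\le1$, where $L$ is the largest eigenvalue of the unpenalized Hessian. On each eigenspace, one step replaces the error by a convex combination of itself and the current ridge error. This observation gives upper and lower bounds in a few lines. For $\eta_t=\eta_1t^{-\theta}$ and $\lambda_t=\lambda_1t^{-\gamma}$ with $0\le\theta<1$ and $\gamma,\lambda_1>0$, the error has exact order $t^{-\gamma}$. The printed algorithm and theorem of Cai, Tang and Wang were not available to us. The iteration is reconstructed from their description, and agreement with their exact statement has not been checked.

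*Keywords:* Kernel CCA; Gradient descent; Iterative regularization; Convergence rate

## 1. Introduction

Canonical correlation analysis (CCA) goes back to Hotelling [9]. Given two views of the same objects, it looks for the most strongly correlated linear features. Kernel CCA [8] takes the features from reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$ instead. For a sample $\{(x_i,y_i)\}_{i=1}^m$ it solves

$$\max_{f\in\mathcal H_{\mathcal X},\,g\in\mathcal H_{\mathcal Y}}\ \frac{\widehat{\mathrm{Cov}}[f(x),g(y)]}{\widehat{\mathrm{Var}}[f(x)]^{1/2}\,\widehat{\mathrm{Var}}[g(y)]^{1/2}}. \tag{1.1}$$

Chu et al. [6] described solutions of this problem through two linear systems. Cai, Tang and Wang [5] added an $l^2$-penalty to the associated least squares problems and applied gradient descent. They report a stability and consistency analysis based on an error decomposition and on compact operator theory.

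Gradient descent with a vanishing penalty is a classical form of iterative regularization [3,14]. The usual analysis bounds the error of the penalized minimizer, bounds the movement of that minimizer as the penalty changes, and then solves a recursion for its distance to the iterate. Versions of this plan appear in [11,16] and in the first proof of Kokurin [12]. Kokurin's second proof estimates the error directly under a source condition. For least squares with a fixed penalty, the iteration is studied one eigenvalue at a time in [15], and gradient flow is compared with ridge regression in [1,10]. We also work one eigenvalue at a time, and we let the penalty vary.

Under the assumptions given in the abstract, our contributions are the following.

- We bound the error from both sides by ridge errors, up to an explicit remainder (Theorem 1). The proof needs no estimate for the movement of the minimizer and no estimate for a sum of products.
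- For polynomial parameters with $0\le\theta<1$ and $\gamma>0$, we obtain the exact order $t^{-\gamma}$ (Theorem 2). No further relation between $\theta$ and $\gamma$ is needed. Theorem 3 gives the leading constant and treats $\theta=1$.

**Scope.** The text of [5] available to us ends in its Section 2.2, before the algorithm and the main theorem are stated. It specifies the linear systems, the target solution, the penalty and the use of gradient descent, and we derive the iteration from these. We therefore cannot certify that our theorems contain the printed one. To reduce the dependence on this reconstruction, we treat general parameter sequences, several normalizations and norms, and several meanings of stability. No result of [5] is used in the proofs.

Section 2 sets up the algorithm. Section 3 states the results and Section 4 proves them. Section 5 compares the argument with earlier ones.

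## 2. Preliminaries and gradient descent kernel CCA algorithm

### 2.1. Preliminaries

Let $K_x,K_y\in\mathbb R^{m\times m}$ be the centered Gram matrices, and let $1\le l\le\operatorname{rank}(K_xK_y)$. The version of (1.1) with $l$ pairs of features is

$$\max_{W_x,W_y\in\mathbb R^{m\times l}}\operatorname{Trace}(W_x^TK_xK_yW_y)\quad\text{s.t.}\quad W_x^TK_x^2W_x=W_y^TK_y^2W_y=I. \tag{2.1}$$

The constraints contain the squared Gram matrices, as in the single-pair problem of [5, Eq. (2.1)].

### 2.2. Kernel CCA as two linear systems

Let the columns of $U_1$ and $V_1$ be orthonormal bases of the ranges of $K_x$ and $K_y$. Take a singular value decomposition $U_1^TV_1=P_1\Sigma P_2^T$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Put

$$T_x=U_1P_1(1:l),\qquad T_y=V_1P_2(1:l),$$

where $(1:l)$ selects the first $l$ columns. The next fact is known [6], and we include a proof for completeness.

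**Lemma 1.** *The matrices $W_x^*=K_x^\dagger T_x$ and $W_y^*=K_y^\dagger T_y$ solve (2.1). Here $\dagger$ denotes the Moore–Penrose inverse.*

**Proof.** A feasible pair has $K_xW_x=U_1G$ and $K_yW_y=V_1H$ with $G^TG=H^TH=I$. Let $p_j,p_j'$ be the columns of $P_1,P_2$. The objective is

$$\sum_j\sigma_j\langle G^Tp_j,H^Tp_j'\rangle\le\sum_j\sigma_jc_j,\qquad c_j=\tfrac12\big(|G^Tp_j|^2+|H^Tp_j'|^2\big).$$

Since $0\le c_j\le1$ and $\sum_jc_j\le l$, this is at most $\sigma_1+\dots+\sigma_l$. The stated pair has $G=P_1(1:l)$ and $H=P_2(1:l)$, so it is feasible and attains this value. ∎

### 2.3. The algorithm

The two views are handled separately, so we write $K,T,W^*$ for either one. Gradient descent on $\frac12\|KW-T\|_F^2+\frac{\lambda_t}2\|W\|_F^2$ reads

$$W_1=0,\qquad W_{t+1}=W_t-\eta_t\big(K(KW_t-T)+\lambda_tW_t\big). \tag{2.2}$$

Since $T=KW^*$, this is the case $A=K^2$ of

$$W_1=0,\qquad W_{t+1}=W_t-\eta_t\big(A(W_t-W^*)+\lambda_tW_t\big). \tag{2.3}$$

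We study (2.3) for any symmetric positive semi-definite $A$ and any $W^*\ne0$ whose columns lie in the range of $A$. This also covers a loss divided by $m$ ($A=K^2/m$), and the variant in which both the penalty and the gradient are taken in the RKHS ($A=K$).

Fix $p\ge0$ and put $\|W\|=\|A^pW\|_F$. For $A=K^2$, the choices $p=0,\frac14,\frac12$ make $\|W-W^*\|$ the coefficient error, the RKHS error and the residual $\|KW-T\|_F$, respectively.

Let $L$ be the largest eigenvalue of $A$, and let $E_s$ be the orthogonal projection onto the eigenspace of an eigenvalue $s$. Put

$$S=\{s:E_sW^*\ne0\}\subset(0,L],\qquad\mu=\min S.$$

The ridge solution and its error are

$$W^\lambda=\sum_{s\in S}\frac{s}{s+\lambda}E_sW^*,\qquad\mathcal D(\lambda)=\|W^\lambda-W^*\|.$$

Orthogonality of the eigenspaces gives, for any real function $f$ on $S$,

$$\Big\|\sum_{s\in S}f(s)E_sW^*\Big\|^2=\sum_{s\in S}f(s)^2\|E_sW^*\|^2. \tag{2.4}$$

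Thus bounds on $|f|$ become bounds on norms. For example, $\frac\lambda{L+\lambda}\le\frac\lambda{s+\lambda}\le(\lambda/s)^\beta$ gives

$$\frac{\lambda}{L+\lambda}\|W^*\|\le\mathcal D(\lambda)\le\lambda^\beta\|(A^\dagger)^\beta W^*\|,\qquad0<\beta\le1. \tag{2.5}$$

## 3. Theoretical analysis

**Theorem 1.** *Let $W_t$ be given by (2.3), with $\eta_t>0$, $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\eta_t(L+\lambda_t)\le1$ for all $t$. For $1\le k\le t$, put $\tau=\sum_{i=k}^t\eta_i$. Then*

$$\mathcal D(\lambda_t)\le\|W_{t+1}-W^*\|\le\mathcal D(\lambda_k)+\min\Big\{e^{-\tau(\mu+\lambda_t)}\|W^*\|,\ \mathcal D(1/\tau)\Big\}. \tag{3.1}$$

*Moreover:*

1. *The error $\|W_t-W^*\|$ is nonincreasing, and $\|W_t\|\le\|W^*\|$.*
2. *If $\sum_t\eta_t=\infty$, then $W_t\to W^*$ if and only if $\lambda_t\to0$.*
3. *If $\lambda_t\equiv\lambda$, then $\|W_{t+1}-W^\lambda\|\le e^{-(\mu+\lambda)(\eta_1+\dots+\eta_t)}\|W^*\|$.*

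Next we take

$$\eta_t=\eta_1t^{-\theta},\quad\lambda_t=\lambda_1t^{-\gamma},\quad0\le\theta\le1,\quad\gamma\ge0,\quad\eta_1,\lambda_1>0,\quad\eta_1(L+\lambda_1)\le1, \tag{3.2}$$

and write $M_t=t\eta_t(\mu+\lambda_t)$. The notation $u_t\asymp v_t$ means that $u_t/v_t$ stays between two positive constants for large $t$. These constants may depend on the sample and the parameters.

**Theorem 2.** *Under (3.2), for all $t\ge1$ and $0<\beta\le1$,*

$$\mathcal D(\lambda_t)\le\|W_{t+1}-W^*\|\le2^\gamma\mathcal D(\lambda_t)+e^{-M_t/2}\|W^*\|, \tag{3.3}$$

$$\|W_{t+1}-W^*\|\le\Big[(2^\gamma\lambda_1)^\beta\,t^{-\beta\gamma}+(2/\eta_1)^\beta\,t^{-\beta(1-\theta)}\Big]\,\|(A^\dagger)^\beta W^*\|. \tag{3.4}$$

*If $\theta<1$ and $\gamma>0$, then $\|W_{t+1}-W^*\|\asymp t^{-\gamma}$.*

Because the last estimate is two-sided, no analysis of (2.3) can give a faster rate for these parameters. The following refinements are not needed for Theorems 1 and 2.

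**Theorem 3.** *Under (3.2), for all $t\ge1$,*

$$\|W_{t+1}-W^{\lambda_t}\|\le\frac{2^{\gamma+1}\gamma}{M_t}\,\mathcal D(\lambda_t)+e^{-M_t/2}\|W^*\|. \tag{3.5}$$

1. *If $\theta<1$ and $\gamma>0$, then $t^\gamma\|W_{t+1}-W^*\|\to\lambda_1\|A^\dagger W^*\|$.*
2. *If $\theta=1$ and $\gamma>0$, put $c=\eta_1\mu$. Then $\|W_{t+1}-W^*\|\asymp t^{-\min\{c,\gamma\}}$ when $c\ne\gamma$, and $\|W_{t+1}-W^*\|\asymp t^{-\gamma}\log t$ when $c=\gamma$.*

The upper bounds in (3.1), (3.3) and (3.5) remain true when $\mu$ is replaced by $0$. For instance, (3.5) and $\mathcal D\le\|W^*\|$ give

$$\|W_{t+1}-W^{\lambda_t}\|\le Ct^{-(1-\theta-\gamma)}\|W^*\|\qquad(\theta+\gamma<1),$$

where $C$ depends only on $\gamma$ and $\eta_1\lambda_1$.

## 4. Proof of theoretical results

We use one standard inequality.

**Lemma 2.** *Let $b,u_k\ge0$. Suppose that $0\le a_i\le1$ and $u_{i+1}\le(1-a_i)u_i+a_ib$ for $k\le i\le t$. Then $u_{t+1}\le b+u_k\exp(-\sum_{i=k}^ta_i)$.*

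**Proof.** The hypothesis says $u_{i+1}-b\le(1-a_i)(u_i-b)$. Iterate this, then use $u_k-b\le u_k$ and $1-a_i\le e^{-a_i}$. ∎

**Proof of Theorem 1.** By (2.3),

$$W^*-W_{t+1}=\big(I-\eta_t(A+\lambda_tI)\big)(W^*-W_t)+\eta_t\lambda_tW^*. \tag{4.1}$$

For $0<s\le L$, put

$$a_t=\eta_t(s+\lambda_t)\in(0,1],\qquad q_t=\frac{\lambda_t}{s+\lambda_t}\in[0,1).$$

Then $W^*-W^{\lambda_t}=\sum_{s\in S}q_t(s)E_sW^*$. By (4.1), $W^*-W_t=\sum_{s\in S}r_t(s)E_sW^*$, where

$$r_1=1,\qquad r_{t+1}=(1-a_t)\,r_t+a_t\,q_t. \tag{4.2}$$

So $r_{t+1}$ lies between $r_t$ and $q_t$. Since $q_t$ is nonincreasing, induction gives $q_t\le r_{t+1}\le r_t\le1$. Also $q_i\le q_k$ for $i\ge k$, so Lemma 2 applies with $b=q_k$. Together these give

$$q_t\le r_{t+1}\le q_k+e^{-\tau(s+\lambda_t)}. \tag{4.3}$$

For $s\in S$, the last term is at most $e^{-\tau(\mu+\lambda_t)}$. It is also at most $\frac1{1+\tau s}=\frac{1/\tau}{s+1/\tau}$. Now (2.4) and the triangle inequality give (3.1).

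Statement 1 follows from $0\le r_{t+1}\le r_t\le1$. For statement 2, let $t\to\infty$ and then $k\to\infty$ in (3.1), and use (2.5). Statement 3 is (4.3) with $k=1$ and constant $q_t$. ∎

**Proof of Theorem 2.** Take $k=\lceil t/2\rceil$ in (3.1). The sum $\tau$ has at least $t/2$ terms, each at least $\eta_t$, so $\tau\ge t\eta_t/2$. Also $\lambda_k\le2^\gamma\lambda_t$. Hence $q_k\le2^\gamma q_t$ and $\mathcal D(\lambda_k)\le2^\gamma\mathcal D(\lambda_t)$.

The first entry of the minimum in (3.1) now gives (3.3). The second entry, with (2.5), gives (3.4).

If $\theta<1$, then $M_t\ge\eta_1\mu t^{1-\theta}$, so $e^{-M_t/2}$ decays faster than every power of $t$. If also $\gamma>0$, then $\mathcal D(\lambda_t)\asymp t^{-\gamma}$ by (2.5) with $\beta=1$, and (3.3) gives the last claim. ∎

**Proof of Theorem 3.** Fix $s\in S$, and let $k=\lceil t/2\rceil$ and $u_i=r_i-q_i\in[0,1]$. By (4.2),

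$$u_{i+1}=(1-a_i)u_i+(q_i-q_{i+1}).$$

We have $q_{i+1}/q_i\ge\lambda_{i+1}/\lambda_i=(1+1/i)^{-\gamma}\ge1-\gamma/i$. For $k\le i\le t$ we also have $a_i\ge M_t/t$, and therefore

$$q_i-q_{i+1}\le\frac{\gamma q_k}{k}\le\frac{2^{\gamma+1}\gamma q_t}{t}\le a_ib,\qquad b=\frac{2^{\gamma+1}\gamma q_t}{M_t}.$$

Lemma 2 gives $0\le r_{t+1}-q_t\le u_{t+1}\le b+e^{-M_t/2}$, and (2.4) yields (3.5).

In case 1, the right side of (3.5) is $o(\lambda_t)$, while $\mathcal D(\lambda)/\lambda\to\|A^\dagger W^*\|$ as $\lambda\downarrow0$. This gives the limit.

In case 2, we unroll (4.2):

$$r_{t+1}=\prod_{j=1}^t(1-a_j)+\sum_{i=1}^t\eta_i\lambda_i\prod_{j=i+1}^t(1-a_j).$$

Each factor is nonnegative and nonincreasing in $s$, so $\|W_{t+1}-W^*\|\asymp r_{t+1}(\mu)$ by (2.4). For $s=\mu$ and $j\ge2$, we have $a_j\le1/j\le1/2$ and

$$\log(1-a_j)=-c/j+O(j^{-1-\gamma}+j^{-2}).$$

The remainders are summable, so $\prod_{j=i+1}^t(1-a_j)\asymp(i/t)^c$ uniformly in $1\le i\le t$. The first product is at most a constant times the term $i=1$ of the sum. Hence $r_{t+1}(\mu)\asymp t^{-c}\sum_{i=1}^ti^{c-1-\gamma}$, which has the stated order. ∎

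**Remark 1 (perturbed data).** Keep the assumptions of Theorem 1, with $\lambda_t>0$. Let $\widetilde W_t$ be given by (2.2) with $T+\Delta$ in place of $T$. By linearity,

$$\widetilde W_{t+1}-W_{t+1}=\sum_{s>0}\big(1-r_{t+1}(s)\big)s^{-1/2}E_s\Delta.$$

By (4.3), each coefficient lies between $0$ and $\sqrt s/(s+\lambda_t)\le1/(2\sqrt{\lambda_t})$. Therefore

$$\|\widetilde W_{t+1}-W_{t+1}\|_F\le\frac{\|\Delta\|_F}{2\sqrt{\lambda_t}}.$$

**Remark 2 (other starting points and longer steps).** Let $W_1$ be arbitrary and let $\lambda_t\ge0$ be nonincreasing. Assume only that $\eta_i(L+\lambda_i)\le2/(1+\kappa)$ for $k\le i\le t$, where $0<\kappa\le1$. Then $|1-a_i|\le1-\kappa a_i$.

By (4.1), Lemma 2 applies to $u_i=\|E_s(W^*-W_i)\|$ with weights $\kappa a_i$ and $b=\kappa^{-1}q_k\|E_sW^*\|$, taking $b=0$ for $s=0$. Combining the eigenspaces gives

$$\|W_{t+1}-W^*\|\le\kappa^{-1}\mathcal D(\lambda_k)+e^{-\kappa\tau(\mu_0+\lambda_t)}\|W_k-W^*\|.$$

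Here $\mu_0=0$ is always allowed. If the columns of $W_1$ lie in the range of $A$, we may take $\mu_0$ to be the smallest positive eigenvalue of $A$.

In the latter case, consider polynomial parameters with $\gamma>0$. The rate $O(t^{-\gamma})$ persists for every $\eta_1>0$ when $0<\theta<1$, and for $\eta_1L<2$ when $\theta=0$. Indeed, the inequality with a fixed large $k$ shows that the iterates are bounded, and then $k=\lceil t/2\rceil$ gives the rate.

**Remark 3 (compact operators).** The proofs of (3.1), (3.3) and (3.5) use only (2.4) and scalar inequalities. They hold unchanged, with $\mu=\inf S$, when $A$ is a compact positive self-adjoint operator on a Hilbert space and $W^*\perp\ker A$.

## 5. Discussion

The convergence proof consists of (4.2), Lemma 2 and the choice $k=\lceil t/2\rceil$. The usual decomposition compares each iterate with a different minimizer, so it must estimate and accumulate the distances between successive minimizers. Here the sign of $q_{i+1}-q_i$ replaces that work, and one number $q_k$ bounds all later targets.

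Kokurin's direct proof [12] also avoids those distances. It is an induction for the schedule $\lambda_t\propto(t+t_0)^{-\gamma}$, $\eta_t\propto\lambda_t$ with $\gamma<1/2$, under a smallness condition on the source element. Our argument needs no coupling of this kind and gives the lower bound as well. The results of [11,12] cover non-quadratic objectives, which ours do not, so the simplification is specific to least squares.

The ingredients are classical. Spectral filters are standard in regularization theory [7]. Lemma 2 is an elementary form of the recursive inequalities used in optimization [13], and splitting the iterations at $t/2$ is familiar from stochastic approximation [2]. The comparison of $e^{-\tau s}$ with the ridge filter underlies [1], and [10] uses it in the presence of a fixed penalty. The geometry behind Lemma 1 is that of principal angles [4]. What we contribute is the short two-sided argument that combines these ideas for a varying penalty. Its comparison with the printed proof in [5] remains subject to the limitation stated in Section 1.
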